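# THE EXACT LAST-ITERATE RATE OF CONSTANT-STEP EXTRAGRADIENT METHODS FOR MIXED EQUILIBRIUM PROBLEMS AND FIXED POINT PROBLEMS IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the iteration in which an extragradient step for a monotone mixed equilibrium problem is followed by a Mann step for a nonexpansive mapping. We assume that a common solution exists, that the operator is monotone on the feasible set and $L$-Lipschitz on the whole space, and that the step size $r<1/L$ and the Mann parameter are constant. The extragradient step may use two resolvents (for 2-monotone and generalized skew-symmetric bifunctions), a half-space (for variational inequalities), or Tseng's correction. In each case, the worst-case residual of the $N$th iterate has exact order $(\log N)^{-\log_2(1/(rL))}$. No polynomial bound holds even for unconstrained problems with a linear nonexpansive mapping, although each of the two steps alone then has rate $O(N^{-1/2})$. Halpern anchoring, with weights $1/(n+2)$ and an arbitrary anchor, does not restore a polynomial bound.

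**Keywords.** Mixed equilibrium problem; Fixed point problem; Subgradient extragradient method; Last iterate; Rate of asymptotic regularity.

**2020 Mathematics Subject Classification.** 47J25, 49J40, 65K15.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. Given $F,\phi:C\times C\to\mathbb R$ and $A:H\to H$, the *mixed equilibrium problem* (MEP) asks for $x\in C$ with

$$F(x,y)+\langle Ax,y-x\rangle+\phi(y,x)-\phi(x,x)\ge0,\quad\forall y\in C.\tag{1.1}$$

The case $A=0$, $\phi=0$ is the *equilibrium problem* of Blum and Oettli [2]. The case $F=\phi=0$ is the *variational inequality problem* (VIP). For a nonexpansive mapping $S$, the *fixed point problem* asks for $x=Sx$. We write $\Gamma$ for the set of solutions of (1.1) that are fixed by $S$.

In 2006, Nadezhkina and Takahashi [11] joined Korpelevich's extragradient method [9] for the VIP to the Mann iteration. With constant parameters, their scheme is

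$$y^n=P_C(x^n-rAx^n),\qquad x^{n+1}=\alpha x^n+(1-\alpha)SP_C(x^n-rAy^n).\tag{1.2}$$

In 2011, Censor, Gibali and Reich [4] replaced the second projection by a projection onto a half-space. In 2019, Farid [6] formulated the scheme for (1.1), with $F$ 2-monotone and $\phi$ generalized skew-symmetric. The convergence theorems of these papers concern weak convergence and give no rate.

We ask how accurate the $N$th iterate is. Accuracy is measured by the residual

$$\operatorname{Res}(x)=\|x-T_r(x-rAx)\|+\|x-Sx\|,\tag{1.3}$$

which vanishes exactly on $\Gamma$. Here $T_r$ is the resolvent of Lemma 2.1 below; for the VIP it is $P_C$.

For each half of (1.2), the answer is known. The Mann iteration has residual $O(N^{-1/2})$ [1]. The extragradient method has the same last-iterate rate. This was shown by Golowich et al. [7] under extra smoothness, by Gorbunov, Loizou and Gidel [8] without constraints, and by Cai, Oikonomou and Zheng [3] with constraints. For 3-cyclically monotone terms, see [16, 18]. For the combined iteration, we know of no earlier last-iterate rate without a further hypothesis such as an error bound.

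We show that the combination behaves very differently from its halves. Let $A$ be monotone on $C$ and $L$-Lipschitz on $H$, let $S:H\to H$ be nonexpansive, and fix $\alpha\in(0,1)$ and $0<r<1/L$. For each of the three variants in Algorithm 3.1, under Condition 2.1, we prove that

$$\sup\operatorname{Res}(x^N)\asymp(\log N)^{-\gamma},\qquad\gamma=\log_2\frac1{rL}.\tag{1.4}$$

The supremum is over all Hilbert spaces, all admissible data, and all starting points within distance one of $\Gamma$. For example, $r=1/(2L)$ gives exactly the order $1/\log N$. A lower bound with exponent $\gamma+\log_2 10$ holds already for $C=H$, $F=\phi=0$ and linear $S$. In that case the schemes of [4, 6, 11] coincide.

The exponent has a simple origin. We show that the $\ell^2$-norm of the last $h$ residuals is at most about $rL$ times that of roughly the last $h^2$ residuals. This can be used about $\log_2\log_2N$ times. For the lower bound we build a chain of linear systems in which each of these inequalities is almost an equality.

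Several ingredients come from earlier work. The view of an extragradient step as a resolvent step with relative error is due to Solodov and Svaiter [14, 15]. That the extragradient operator need not be cocoercive was shown in [8]. Building worst-case operators by Lipschitz extension is standard in performance estimation [13].

Section 2 contains the assumptions and two lemmas on linear systems. Section 3 contains the algorithms and the upper and lower bounds. Section 4 states what remains open.

## 2. Preliminaries

Throughout, $\log$ is the logarithm to base 2, the number $\alpha\in(0,1)$ is fixed, and $\beta=1-\alpha$. In every Hilbert space,

$$\|\alpha x+\beta y\|^2=\alpha\|x\|^2+\beta\|y\|^2-\alpha\beta\|x-y\|^2.\tag{2.1}$$

Put $\Phi(x,y)=F(x,y)+\phi(y,x)-\phi(x,x)$.

**Condition 2.1.**

(1) $\Phi(x,x)=0$ and $\Phi(x,y)+\Phi(y,x)\le0$ for all $x,y\in C$.

(2) $\Phi(x,\cdot)$ is convex and lower semicontinuous, and $\Phi(\cdot,y)$ is upper semicontinuous on line segments.

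(3) $A:H\to H$ is $L$-Lipschitz on $H$ and monotone on $C$.

(4) $S:H\to H$ is nonexpansive, and $\Gamma\ne\emptyset$.

As in [4], the mappings are defined on all of $H$, because the iterates may leave $C$.

**Definition 2.1.** [6] The bifunction $F$ is *2-monotone* if $F(x,y)+F(y,z)+F(z,x)\le0$ for all $x,y,z\in C$. The bifunction $\phi$ is *generalized skew-symmetric* if

$$\phi(x,y)+\phi(y,z)+\phi(z,x)\le\phi(x,x)+\phi(y,y)+\phi(z,z),\quad\forall x,y,z\in C.$$

When both properties hold, $\Phi$ is 2-monotone.

**Lemma 2.1.** [2, 5] *Let $\Phi$ satisfy Condition 2.1 (1)–(2), and let $r>0$. For each $x\in H$ there is a unique $T_rx\in C$ such that*

$$\langle x-T_rx,y-T_rx\rangle\le r\Phi(T_rx,y),\quad\forall y\in C.$$

*The mapping $T_r$ is firmly nonexpansive. Its fixed points are the points $x\in C$ with $\Phi(x,\cdot)\ge0$.*

The lemma also applies to the bifunction $\Phi(x,y)+\langle Ax,y-x\rangle$. We denote the resulting resolvent by $J$. Its fixed points are the solutions of (1.1).

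**Lemma 2.2.** (Kirszbraun–Valentine [19]) *A Lipschitz mapping from a subset of a Hilbert space into a Hilbert space extends to the whole space with the same Lipschitz constant.*

The rest of this section is needed only for the lower bounds.

**Definition 2.2.** A *system* consists of a separable real Hilbert space $X$ and bounded linear operators $V,K,G$ on $X$, with $K$ and $G$ self-adjoint, such that

$$\|Vz\|^2\le\|z\|^2-\|Kz\|^2+\|Gz\|^2,\quad\forall z\in X.\tag{2.2}$$

We write $M=\alpha I+\beta V$.

We think of $\|Kz\|^2$ as energy released and of $\|Gz\|^2$ as energy received. The next system receives energy during a time $1/\theta'$ and releases almost all of it during the much shorter time $1/\theta$.

**Lemma 2.3.** *Let $0<\eta\le1/12$, $0<\theta\le\beta\eta^7/4$ and $\theta'=4\theta^2/(\beta\eta^6)$. There are a system with $\|K\|^2,\|G\|^2\le\theta/(\beta\eta)$ and a sequence $\{\zeta^n\}_{n\le0}$ with $\zeta^{n}=M\zeta^{n-1}$ such that, for all $n\le0$,*

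$$\|\zeta^n\|^2\le2e^{\theta'n},\qquad\beta\|K\zeta^n\|^2\ge(1-5\eta)\theta e^{\theta n},\qquad\beta\|G\zeta^n\|^2\le(1+\eta)^2\theta'e^{\theta'n}.$$

*Proof.* Note that $\theta'\le\eta\theta$. Put $\kappa=\theta-\theta'$, $\omega=\theta/\eta^2$ and

$$\rho(\xi)=1+\eta-e^{\kappa\min\{\xi,0\}},\qquad\xi\in\mathbb R.$$

The function $\rho$ is nonincreasing, with values in $[\eta,1+\eta]$. Let $X$ be the space of real functions in $L^2(\mathbb R)$ whose Fourier transform is supported in $[-\omega,\omega]$. Give it the equivalent norm $\|f\|^2=\int f^2\rho$.

The translation $Uf(\xi)=f(\xi-1)$ is invertible on $X$, and

$$\|f\|^2-\|Uf\|^2=\int f^2g,\qquad g(\xi):=\rho(\xi)-\rho(\xi+1)\in[0,\theta].$$

Define

$$K=\big((I-U^*U)/\beta\big)^{1/2},\quad G=\big((1+\eta)\theta'/\beta\big)^{1/2}I,\quad M=e^{\theta'/2}U,\quad V=(M-\alpha I)/\beta.$$

The bounds on $\|K\|$ and $\|G\|$ follow at once.

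We check (2.2). Plancherel's theorem gives $\|f-Uf\|^2\le(2\omega^2/\eta)\|f\|^2$. Hence

$$\|f-Mf\|\le\big(\sqrt2\,\theta\eta^{-5/2}+\theta'\big)\|f\|\le2\theta\eta^{-5/2}\|f\|.$$

Also $\|Mf\|^2+\beta\|Kf\|^2\le e^{\theta'}\|f\|^2\le(1+\theta'+\theta^2)\|f\|^2$. By (2.1),

$$\begin{aligned}\beta\|Vf\|^2+\beta\|Kf\|^2&=\|Mf\|^2+\beta\|Kf\|^2-\alpha\|f\|^2+\frac\alpha\beta\|f-Mf\|^2\\&\le\Big(\beta+\theta'+\frac{4\theta^2}{\beta\eta^5}\Big)\|f\|^2=\beta\|f\|^2+\beta\|Gf\|^2.\end{aligned}$$

Next, the function $\psi(\xi)=\sin(\omega\xi)/(\xi\sqrt{\pi\omega})$ lies in $X$, and $\int\psi^2=1$. For $b=\eta/\theta$, we have $\int_{|\xi|>b}\psi^2\le2/(\pi\omega b)\le\eta$. Set

$$\zeta^n(\xi)=e^{\theta'n/2}\,\psi(\xi-n+b+1).$$

Then $\zeta^n=M\zeta^{n-1}$ and $\|\zeta^n\|^2\le(1+\eta)e^{\theta'n}$. This gives the first and third estimates.

For $\xi\le-1$, we have $g(\xi)\ge\kappa e^{\kappa\xi}$. Integrating over $[n-2b-1,n-1]$ gives

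$$\beta\|K\zeta^n\|^2\ge(1-\eta)e^{\theta'n}\,\kappa e^{\kappa n}e^{-\kappa(2b+1)}.$$

Since $\kappa\ge(1-\eta)\theta$ and $\kappa(2b+1)\le3\eta$, the second estimate follows. □

We now connect such systems so that each one feeds the next faster one.

**Lemma 2.4.** *Let $s,\varepsilon\in(0,1)$. There is $c>0$, depending only on $\alpha,s,\varepsilon$, with the following properties.*

(i) *For every $N\ge2$, there are a system with $\|K\|,\|G\|\le\varepsilon$ and points $z^0,\dots,z^N$ of the cone*

$$Z=\{z\in X:\ \|Gz\|^2+\varepsilon^{-2}\|G^2z\|^2\le s^2\|Kz\|^2\}$$

*such that $z^{n+1}=Mz^n$, $\|z^0\|\le1$ and $\|Kz^N\|\ge c(\log N)^{-\log(1/s)}$.*

(ii) *For infinitely many $N$, there are a system with $\|K\|,\|G\|\le\varepsilon$, a point $a\in X$ and points $z^0,\dots,z^N\in Z$ such that $\|a\|,\|z^0\|\le1$,*

$$z^{n+1}=\frac{a+(n+1)Mz^n}{n+2},\qquad\|Kz^N\|\ge c(\log N)^{-\log(1/s)-1/2}.$$

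*Proof.* For $j\ge0$, put

$$\eta_j=\frac{2^{-j}}{12},\qquad\theta_j=\frac{\beta\eta_j^6}{256}\Big(\frac{\varepsilon^2}2\Big)^{2^j}.$$

Then

$$\theta_j\le\frac{\beta\eta_j^7}4,\qquad\theta_{j+1}=\frac{4\theta_j^2}{\beta\eta_j^6},\qquad\frac{\theta_j}{\beta\eta_j}\le\varepsilon^2\eta_j,\qquad\theta_j\le2^{-2^j}.$$

Let $m\ge1$ and $0<\vartheta\le\theta_m$. For $j<m$, take the system $(X_j,V_j,K_j,G_j)$ and the sequence $\{\zeta_j^n\}$ that Lemma 2.3 gives for $(\eta_j,\theta_j)$. Add the system

$$X_m=\mathbb R,\qquad V_m=1-\vartheta/\beta,\qquad K_m=\sqrt{\vartheta/\beta},\qquad G_m=0,$$

for which $M_m=1-\vartheta$. The orthogonal sum of these $m+1$ systems has $\|K\|,\|G\|\le\varepsilon$.

Let $b_m=1$ and $b_j=s(1-3\eta_j)b_{j+1}$ for $j<m$. Then $b_j\le s^{m-j}$ and $b_0\ge s^m/2$. Consider the points

$$z^n=\big(\pi_nb_0\zeta_0^{n-N},\dots,\pi_nb_{m-1}\zeta_{m-1}^{n-N},\chi_n\big),\qquad0\le n\le N,$$

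where the positive numbers $\pi_n,\chi_n$ will be chosen to satisfy

$$\pi_N=1,\qquad\pi_n^2e^{\theta_m(n-N)}\le1,\qquad\vartheta\chi_n^2\ge\theta_m.\tag{2.3}$$

By Lemma 2.3 for $j<m$, and by (2.3) for $j=m$, the components of $z^n$ satisfy

$$\beta\|K_jz_j^n\|^2\ge(1-5\eta_j)\pi_n^2b_j^2\theta_je^{\theta_j(n-N)}.$$

We have $(1+\eta_j)^3(1-3\eta_j)^2\le1-3\eta_j\le1-5\eta_{j+1}$. Therefore, for $j<m$,

$$\beta\big(\|G_jz_j^n\|^2+\varepsilon^{-2}\|G_j^2z_j^n\|^2\big)\le(1+\eta_j)^3\pi_n^2b_j^2\theta_{j+1}e^{\theta_{j+1}(n-N)}\le s^2\beta\|K_{j+1}z_{j+1}^n\|^2.$$

Summing over $j$ shows that $z^n\in Z$. Since $\theta_{j+1}\ge\theta_m$ for $j<m$, we also obtain

$$\|z^0\|^2\le\chi_0^2+\frac2{1-s^2},\qquad\|Kz^N\|^2\ge\frac{\theta_0}8s^{2m}.\tag{2.4}$$

(i) Let $m\ge1$ be least with $N\theta_m\le1$. Take $\vartheta=\theta_m$, $\pi_n=1$ and $\chi_n=(1-\vartheta)^{n-N}\in[1,4]$. Then (2.3) holds and $z^{n+1}=Mz^n$.

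Minimality of $m$ gives $2^m\le2\log N$, so $s^m\ge s(\log N)^{-\log(1/s)}$. Divide all points by $\|z^0\|$ and use (2.4).

(ii) Given $m$, let $N$ be the least positive integer with $N\theta_m\ge2\ln(N+1)$. Then $1\le N\theta_m\le2\ln N+1$. In particular, $2^m\le\log N$. Take

$$\vartheta=\frac1N,\qquad\pi_n=\frac{N+1}{n+1},\qquad\chi_0=\sqrt{N\theta_m},\qquad\chi_{n+1}=\frac{2\chi_0+(n+1)(1-\vartheta)\chi_n}{n+2},$$

and $a=(0,\dots,0,2\chi_0)$. The required recursion holds.

By induction, $\chi_n\ge\chi_0$ for $n\le N$. The sequence $\pi_n^2e^{\theta_m(n-N)}$ is log-convex and is at most 1 at $n=0$ and $n=N$. Thus (2.3) holds. Divide $a$ and all $z^n$ by $\max\{\|a\|,\|z^0\|\}=O(\sqrt{\log N})$, and use (2.4). □

## 3. Main results

Fix $0<r<1/L$, and put $\sigma=rL$ and $\gamma=\log(1/\sigma)$.

**Algorithm 3.1.**

**Initialization:** Take $x^0\in H$ and select one of the variants (a), (b), (c).

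**Step 1.** Compute $y^n=T_r(x^n-rAx^n)$.

**Step 2.** Compute $t^n$ by the selected rule.

(a) For $F$ 2-monotone and $\phi$ generalized skew-symmetric: $t^n=T_r(x^n-rAy^n)$.

(b) For $F=\phi=0$: $t^n=P_{Q_n}(x^n-rAy^n)$, where

$$Q_n=\{w\in H:\langle x^n-rAx^n-y^n,w-y^n\rangle\le0\}.$$

(c) With no further assumption: $t^n=y^n+r(Ax^n-Ay^n)$.

**Step 3.** Put $x^{n+1}=\alpha x^n+\beta St^n$, increase $n$ by one, and return to Step 1.

**Remark 3.1.** Variant (a) contains (1.2), variant (b) is the method of [4], and variant (c) uses Tseng's step [17].

In [6], the second resolvent is taken over $Q_n$ for general $F$ and $\phi$. We do not do this, because $Q_n$ can then miss the solution. For example, let $C=H=\mathbb R$, $F(x,y)=y-x$, $\phi=0$ and $Ax=x-1$. The solution is $0$, whereas $Q_n=(-\infty,(1-r)x^n]$.

We first compare one step of the algorithm with one step of the implicit iteration

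$$\Theta v=\alpha v+\beta SJv.$$

Define the following vectors in $H\times H$:

$$w^n=\big(\sqrt\beta\,(x^n-y^n),\sqrt{\alpha\beta}\,(x^n-St^n)\big),\qquad W(v)=\big(\sqrt\beta\,(v-Jv),\sqrt{\alpha\beta}\,(v-SJv)\big).$$

**Theorem 3.1.** *Under Condition 2.1, every variant of Algorithm 3.1 satisfies, for all $v,v'\in H$ and $n\ge0$,*

$$\|x^{n+1}-\Theta v\|^2+\|w^n-W(v)\|^2\le\|x^n-v\|^2+\sigma^2\|w^n\|^2,\tag{3.1}$$

$$\|\Theta v-\Theta v'\|^2+\|W(v)-W(v')\|^2\le\|v-v'\|^2.\tag{3.2}$$

*Proof.* Omit the index $n$, and put $q=Jv$, $e=v-q$ and $d=x-y$. We claim that

$$\langle e-rAq,y-q\rangle+\langle d-rAx,t-y\rangle+\langle x-rAy-t,q-t\rangle\le0.\tag{3.3}$$

In every variant, the first term is at most $r\Phi(q,y)$.

- In (a), the other terms are at most $r\Phi(y,t)$ and $r\Phi(t,q)$, and $\Phi$ is 2-monotone.
- In (b), all three terms are nonpositive, since $t\in Q_n$ and $q\in C\subset Q_n$.
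- In (c), we have $x-rAy-t=d-rAx$. The last two terms add up to $\langle d-rAx,q-y\rangle\le r\Phi(y,q)$, and Condition 2.1 (1) applies.

This proves (3.3). As $A$ is monotone on $C$, it follows that

$$\langle x-t,q-t\rangle\le\langle e,q-y\rangle+\langle d+r(Ay-Ax),y-t\rangle.$$

Consequently,

$$\begin{aligned}\|t-q\|^2&=\|x-q\|^2-\|x-t\|^2+2\langle x-t,q-t\rangle\\&\le\|x-q\|^2-\|d\|^2-\|y-t\|^2+2r\langle Ay-Ax,y-t\rangle+2\langle e,q-y\rangle\\&\le\|x-q\|^2-(1-\sigma^2)\|d\|^2+2\langle e,q-y\rangle\\&=\|x-v\|^2-\|d-e\|^2+\sigma^2\|d\|^2.\end{aligned}$$

Apply (2.1) to $x-v$ and $St-Sq$. Using $\|St-Sq\|\le\|t-q\|$ and $\beta\|d\|^2\le\|w^n\|^2$, we get (3.1). Inequality (3.2) follows in the same way from the firm nonexpansiveness of $J$. □

**Theorem 3.2.** *Assume Condition 2.1, and let $u\in\Gamma$. Every variant of Algorithm 3.1 satisfies*

$$\sum_{n=0}^\infty\operatorname{Res}(x^n)^2\le\frac{25\|x^0-u\|^2}{\alpha\beta(1-\sigma^2)}\tag{3.4}$$

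*and*

$$\operatorname{Res}(x^N)\le\frac{c_1\|x^0-u\|}{(\log N)^\gamma},\quad\forall N\ge2,\tag{3.5}$$

*where $c_1$ depends only on $\alpha$ and $\sigma$.*

*Proof.* We have $\Theta u=u$ and $W(u)=0$. Summing (3.1) with $v=u$ gives

$$(1-\sigma^2)\sum_{n=0}^\infty\|w^n\|^2\le\|x^0-u\|^2.\tag{3.6}$$

Taking $v=x^n$ in (3.1) gives $\|W(x^n)\|\le2\|w^n\|$. Since $\|x-Sx\|\le\|x-SJx\|+\|x-Jx\|$, we obtain

$$\operatorname{Res}(x^n)\le5\|w^n\|/\sqrt{\alpha\beta}.\tag{3.7}$$

This proves (3.4).

Now fix $N$. For $1\le h\le N$, put

$$E(h)=\Big(\sum_{n=N-h+1}^N\|w^n\|^2\Big)^{1/2}.$$

We claim that, for integers $1\le h\le\ell\le N/2$,

$$E(h)\le\Big(\sigma+4\Big(\frac{h^2}{\alpha\ell}\Big)^{1/4}\Big)E(2\ell).\tag{3.8}$$

Write $E=E(2\ell)$. Choose $k$ with $N-2\ell<k\le N-\ell$ and $\|w^k\|\le E/\sqrt\ell$. Start the implicit iteration at $x^k$: for $n\ge k$, put $v^n=\Theta^{n-k}x^k$ and $W^n=W(v^n)$. Summing (3.1) with $v=v^n$ gives

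$$\sum_{n=k}^N\|w^n-W^n\|^2\le\sigma^2E^2.\tag{3.9}$$

Hence $\sum_{n=k}^N\|W^n\|^2\le4E^2$. Moreover, $\|W^k\|\le2E/\sqrt\ell$. Summing (3.2) over the pairs $(v^{n+1},v^n)$ gives

$$\sum_{n=k}^{N-1}\|W^{n+1}-W^n\|^2\le\|v^{k+1}-v^k\|^2\le\frac\beta\alpha\|W^k\|^2\le\frac{4E^2}{\alpha\ell}.$$

By the Cauchy–Schwarz inequality, for $k\le n\le N$,

$$\|W^n\|^2=\|W^k\|^2+\sum_{i=k}^{n-1}\langle W^{i+1}-W^i,W^{i+1}+W^i\rangle\le\frac{4E^2}\ell+\frac{8E^2}{\sqrt{\alpha\ell}}\le\frac{12E^2}{\sqrt{\alpha\ell}}.$$

This estimate, (3.9) and the triangle inequality over the last $h$ indices prove (3.8).

Define $h_0=1$ and $h_{j+1}=2\cdot16^jh_j^2$. Then $\log h_j=5\cdot2^j-4j-5$. Let $m$ be largest with $h_m\le N$. We have $\log N<10\cdot2^m$, so $\sigma^m\le(10/\log N)^\gamma$. Applying (3.8) with $h=h_j$ and $2\ell=h_{j+1}$ for $j<m$, we find

$$\|w^N\|=E(1)\le E(h_m)\prod_{j<m}\big(\sigma+4\alpha^{-1/4}2^{-j}\big)\le\sigma^m\exp\Big(\frac8{\sigma\alpha^{1/4}}\Big)E(h_m).$$

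Together with (3.6) and (3.7), this proves (3.5). □

**Remark 3.2.** If the exact resolvent is used, that is, $t^n=y^n=Jx^n$, then (3.8) holds with $\sigma=0$. It then gives $\operatorname{Res}(x^N)=O(N^{-1/4})$. The same exponent appears in the estimate of Reich and Zalas for cyclic projections [12, Theorem 3.2].

The next theorem shows that, for the extragradient step, (3.5) cannot be improved.

**Theorem 3.3.** *There is $c_2>0$, depending only on $\alpha$ and $\sigma$, such that the following holds for every $N\ge2$. In each of the two cases below, there is a problem in a separable Hilbert space that satisfies Condition 2.1, with $F=\phi=0$, $A0=0$, $S$ linear and $0\in\Gamma$. The three variants of Algorithm 3.1 coincide for this problem, and the stated bound holds for some $x^0$ with $\|x^0\|\le1$.*

(i) *$C$ is a closed subspace, and $\|x^N-y^N\|\ge c_2(\log N)^{-\gamma}$.*

(ii) *$C=H$, and $\|x^N-y^N\|\ge c_2(\log N)^{-\gamma-\log10}$.*

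*Proof.* We construct $\hat A=rA$, which must be $\sigma$-Lipschitz. In both cases $C$ will be a closed subspace containing the range of $\hat A$. Then $x-\hat Ax-y=x-P_Cx$ is orthogonal to $C$, and all three variants reduce to

$$y=P_Cx-\hat Ax,\qquad t=P_Cx-\hat Ay.\tag{3.10}$$

Take a system from Lemma 2.4, with $s$ and $\varepsilon$ specified below, and let $H=X^3$. We shall find $\hat A$, a linear isometry $\mathbf x:X\to H$ and linear mappings $\mathbf y,\mathbf t:X\to H$ with three properties.

(P1) For $z\in Z$, formula (3.10) sends $\mathbf x(z)$ to $y=\mathbf y(z)$ and $t=\mathbf t(z)$.

(P2) $\|\mathbf t(z)\|^2\ge\|z\|^2-\|Kz\|^2+\|Gz\|^2$ for all $z\in X$.

(P3) $\|\mathbf x(z)-\mathbf y(z)\|\ge\|Kz\|/2$ for all $z\in X$.

These properties suffice. By (P2) and (2.2), the rule $S\mathbf t(z)=\mathbf x(Vz)$ defines a linear nonexpansive mapping on the range of $\mathbf t$. Extend it by continuity to the closure of this range, and by zero on the orthogonal complement. By (P1), one iteration sends $\mathbf x(z)$ to $\mathbf x(Mz)$ whenever $z\in Z$. Thus $x^0=\mathbf x(z^0)$ gives $x^n=\mathbf x(z^n)$ for $n\le N$. Now (P3) and Lemma 2.4 (i) give the bounds.

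*Construction for* (i). Take $s=\sigma$, $\varepsilon=\sigma/2$ and $C=X\times X\times\{0\}$. Let $R=(I-K^2)^{1/2}$ and $B=GR^{-1}$. Then $\|R^{-1}\|^2\le2$ and $\|B\|^2\le\sigma^2/2$. Put

$$\mathbf x(z)=(Rz,0,Kz),\qquad\mathbf y(z)=(Rz,0,0),\qquad\mathbf t(z)=(Rz,-Gz,0).$$

Then $\mathbf x$ is an isometry, and (P2) and (P3) hold. Prescribe

$$\hat A(p,v,0)=(-B^*v,Bp,0)\quad(p,v\in X),\qquad\hat A\mathbf x(z)=0\quad(z\in Z).$$

On $C$, this mapping is linear and skew, hence monotone, and its norm is at most $\sigma$.

To compare the two prescriptions, let $z\in Z$ and write $p=Rz+d$. Then

$$\begin{aligned}\|Bp\|^2&=\|Gz\|^2+2\langle R^{-1}G^2z,d\rangle+\|Bd\|^2\\&\le\|Gz\|^2+\frac4{\sigma^2}\|G^2z\|^2+\sigma^2\|d\|^2\le\sigma^2\big(\|Kz\|^2+\|d\|^2\big).\end{aligned}$$

Hence $\|(-B^*v,Bp,0)\|\le\sigma\|(p,v,0)-\mathbf x(z)\|$. The prescriptions are therefore consistent and $\sigma$-Lipschitz. Lemma 2.2 extends them to a $\sigma$-Lipschitz mapping $\hat A:H\to C$, and (P1) follows from (3.10).

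*Construction for* (ii). Take $C=H$, $\mu=\sigma/5$ and $s=\mu/2$. The number $\varepsilon$ will be small, depending only on $\mu$. All constants in $O(\varepsilon)$ depend only on $\mu$.

Put $K_1=K/\sqrt2$ and $G_1=\sqrt2\,G$. For $z\in X$, write

$$k=K_1z,\qquad p=G_1z,\qquad[z]^2=\|k\|^2+\|p\|^2.$$

For $z'\in X$, define $k',p'$ likewise. If $z\in Z$, then $\|p\|\le\mu\|k\|$. Let

$$D=\mu(K_1^2+G_1^2),\qquad D'=D+\frac1{2\mu}G_1^2.$$

The vectors $Dz$, $D'z$ and $K_1^2z$ have norm $O(\varepsilon)[z]$. Define the linear mappings

$$\begin{aligned}\mathbf x(z)&=(z,0,0),&\mathbf g(z)&=(D'z,0,-p),\\\mathbf y(z)&=(z-D'z,-k,0),&\mathbf h(z)&=(Dz,-\mu k,0).\end{aligned}$$

Property (P3) is clear. We seek a monotone mapping $A_1$ with

$$A_1\mathbf x(z)=\mathbf g(z),\qquad A_1\mathbf y(z)=\mathbf h(z),\qquad\forall z\in Z.\tag{3.11}$$

Let $\Psi(a,b)=4\mu\langle a,b\rangle-\|b\|^2$. Then $\Psi(a,b)\ge0$ exactly when $\|a-b/(2\mu)\|\le\|a\|$. Direct expansion gives

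$$\begin{aligned}\Psi(\mathbf x(z),\mathbf g(z))&=4\mu^2[z]^2+\|p\|^2+O(\varepsilon)[z]^2,\\\Psi(\mathbf y(z),\mathbf h(z))&=4\mu^2[z]^2+3\mu^2\|k\|^2+O(\varepsilon)[z]^2,\\\Psi\big(\mathbf x(z)-\mathbf y(z'),\mathbf g(z)-\mathbf h(z')\big)&=4\mu^2[z-z']^2+3\mu^2\|k'\|^2+\|p\|^2-2\langle p,p'\rangle\\&\quad+O(\varepsilon)\big([z]^2+[z']^2\big).\end{aligned}$$

For small $\varepsilon$, the first two expressions are nonnegative for every $z\in X$. By linearity, they cover any two points of the same type in (3.11).

If $z'\in Z$, then $\|p\|^2-2\langle p,p'\rangle\ge-\mu^2\|k'\|^2$ and $2\|k'\|^2\ge[z']^2$. The main part of the third expression is therefore at least $\mu^2(4[z-z']^2+[z']^2)$. This dominates the error term for small $\varepsilon$.

Thus (3.11) is consistent, and $I-A_1/(2\mu)$ is nonexpansive on the prescribed points. Extend it to $H$ by Lemma 2.2. The resulting $A_1$ is monotone and $4\mu$-Lipschitz. Set

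$$A_0(z,w,v)=(-K_1w-G_1v,\ K_1z,\ G_1z),\qquad\hat A=A_0+A_1.$$

The operator $A_0$ is skew and has norm at most $2\varepsilon$. Hence $\hat A$ is monotone on $H$, and it is $\sigma$-Lipschitz once $2\varepsilon\le\mu$.

For $z\in Z$, we have $\hat A\mathbf x(z)=(D'z,k,0)=\mathbf x(z)-\mathbf y(z)$. So (P1) holds with

$$\mathbf t(z)=\mathb x(z)-A_0\mathbf y(z)-\mathbf h(z)=\big(z-K_1^2z-Dz,\ K_1D'z-(1-\mu)k,\ G_1D'z-p\big).$$

Finally, for all $z\in X$,

$$\|\mathbf t(z)\|^2=\|z\|^2-(1+4\mu-\mu^2)\|k\|^2+(1-2\mu)\|p\|^2+O(\varepsilon)[z]^2.$$

Since $\mu<1/5$, this is at least $\|z\|^2-2\|k\|^2+\frac12\|p\|^2$ for small $\varepsilon$. This is (P2). In both constructions $0\in Z$, so $\hat A0=0$ and $0\in\Gamma$. □

Theorems 3.2 and 3.3 (i) prove (1.4). Strong convergence of such methods is usually obtained by adding a Halpern anchor; see, for example, [10]. We consider the following form.

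**Algorithm 3.2.** Take $x^0,\bar x\in H$. Proceed as in Algorithm 3.1, but in Step 3 put

$$x^{n+1}=\frac1{n+2}\,\bar x+\frac{n+1}{n+2}\big(\alpha x^n+\beta St^n\big).$$

**Theorem 3.4.** *There is $c_3>0$, depending only on $\alpha$ and $\sigma$, such that the following holds for infinitely many $N$. There are a problem satisfying Condition 2.1, with $C=H$, $F=\phi=0$, $S$ linear and $0\in\Gamma$, and points $x^0,\bar x$ of norm at most one, for which Algorithm 3.2 gives*

$$\|x^N-y^N\|\ge c_3(\log N)^{-\gamma-\log10-1/2}.$$

*Proof.* Apply the second construction in the proof of Theorem 3.3 to the system of Lemma 2.4 (ii). Take $x^0=\mathbf x(z^0)$ and $\bar x=\mathbf x(a)$. By induction, $x^n=\mathbf x(z^n)$ for $n\le N$. Now use (P3). □

The examples above depend on $N$. They can be merged into one.

**Corollary 3.1.** *Let $\delta_N>0$ with $\delta_N\to0$. There are a single problem in a separable Hilbert space, satisfying Condition 2.1 with $F=\phi=0$, and a single starting point, such that every variant of Algorithm 3.1 satisfies*

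$$\operatorname{Res}(x^N)\ge\delta_N(\log N)^{-\gamma}$$

*for infinitely many $N$. With $\gamma+\log10$ in place of $\gamma$, one may take $C=H$.*

*Proof.* Choose $2\le N_1<N_2<\cdots$ with $\delta_{N_i}\le2^{-i}c_2$. Form the orthogonal sum of the problems that Theorem 3.3 gives for these indices. It is well defined because all the operators vanish at $0$. Multiply the $i$th starting point by $2^{-i}$.

Formula (3.10) holds for the sum, so the iteration acts separately on each summand. Since $Z$ is a cone, the iterates of the $i$th summand up to index $N_i$ are also multiplied by $2^{-i}$. The bound follows for $N=N_i$. □

**Corollary 3.2.** *Fix $\alpha$, $\sigma$ and a variant of Algorithm 3.1. Consider all runs that satisfy Condition 2.1 and have $\|x^0-u\|\le1$ for some $u\in\Gamma$. Let $N(\delta)$ be the largest index at which some such run has residual at least $\delta$. Then, as $\delta\to0$,*

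$$\log N(\delta)\asymp\delta^{-1/\gamma},$$

*although each run has only $O(\delta^{-2})$ such indices.*

*Proof.* Use (3.5), Theorem 3.3 (i) and (3.4). □

## 4. Conclusions

Under Condition 2.1 and with constant parameters, an extragradient step followed by a Mann step has worst-case last-iterate rate exactly $(\log N)^{-\log_2(1/(rL))}$, up to constant factors. A residual test stops the method within $O(\delta^{-2})$ iterations. In contrast, a guarantee for all later iterates needs $\exp(\Theta(\delta^{-1/\gamma}))$ iterations. These statements are asymptotic and dimension-free, and we have not optimized the constants.

The example with the exact exponent uses an operator that is only required to be monotone on $C$, and its iterates leave $C$, as the hypotheses of [4] permit. If $C=H$, or if $x^0\in C$ and $S(C)\subset C$ as in [11], we have shown only that the exponent lies between $\gamma$ and $\gamma+\log_2 10$. Its exact value in those cases is left open, as are the rates for variable parameters and in a fixed finite dimension.
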